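# How Far Regularizing Confusion Layers Can Shrink Coresets for Binary Learning from Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end learning from crowds trains a classifier together with one confusion layer for each of $R$ annotators. Yang, Li, and Pedrycz proposed a volume regularizer on these layers as a route to small coresets. We determine what regularizing the layers can achieve for binary linear classifiers with an unpenalized intercept. First, the volume term achieves nothing: on every dataset, with or without a norm penalty, it leaves the collection of $\varepsilon$-coresets unchanged. An approximate version holds for the original intercept-free objective. Second, without a norm penalty, we give a formula for the worst-case coreset size under every symmetric regularizer that meets a mild regularity condition. For small $\varepsilon$ and dimension $d=\Omega(\log(1/\varepsilon))$, it is tight up to logarithmic factors and a constant rescaling of $\varepsilon$. At constant strength, a Dirichlet prior gives size $\tilde\Theta(Rd/\varepsilon^2)$, while a squared-logarithm penalty or clipping gives $\tilde\Theta((R+d)/\varepsilon^2)$.

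## Introduction

Labels collected from a crowd are noisy, and each annotator errs differently. Coupled Cross-Entropy Minimization (CCEM) accounts for this by passing the classifier's output through a learned confusion layer for each annotator (Rodrigues and Pereira 2018; Ibrahim, Nguyen, and Fu 2023). Its objective has one term per annotation. It is therefore natural to seek a coreset: a small weighted subset of annotations that approximates the objective at all parameter values.

Yang, Li, and Pedrycz (2026) began this study. They showed that unregularized CCEM can require every annotation. Their remedy adds a norm penalty $\|w\|_2$ and a volume penalty $-\log\det A_r^\top A_r$, with the goal of beating the baseline of $R$ times the single-annotator size. This raises two questions. How much does the volume term contribute? What could a different regularizer of the layers achieve?

The answers depend on what a regularizer charges for a *confident* layer, one under which a wrong prediction is very costly. The volume term charges almost nothing for such layers. Our contributions, for binary linear classifiers, are as follows.

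- **Volume regularization does not help on any dataset.** With an unpenalized intercept, it has exactly the same coresets as no layer regularization (Theorem 1). For the intercept-free objective of Yang, Li, and Pedrycz, with eigenvalue bound $\xi\le 1/2$, removing it costs a reweighting, at most $2R$ further annotations, and a factor 50 in $\varepsilon$ (Theorem 2).
- **One formula gives the size for general regularizers.** With an intercept and no norm penalty, we prove nearly matching bounds for symmetric regularizers (Theorems 3 and 4). The lower bound covers arbitrary weighted subsets. It assumes mild regularity, small $\varepsilon$, and $d=\Omega(\log(1/\varepsilon))$.
- **The growth rate decides whether the baseline can be beaten.** In the same setting, penalize the $\alpha$-th power of $\log(1/\text{smallest entry})$ at constant strength. The size is unbounded for $\alpha<1$, is $\tilde\Theta(Rd/\varepsilon^2)$ at $\alpha=1$, and falls to $\tilde\Theta((R+d)/\varepsilon^2)$ at $\alpha=2$ (Corollary 1).

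## Related Works

**End-to-end Learning from Crowds.** Rodrigues and Pereira (2018) introduced crowd layers. Tanno et al. (2019) regularized their trace, and Ibrahim, Nguyen, and Fu (2023) used volume terms for identifiability. To our knowledge, Yang, Li, and Pedrycz (2026) give the only earlier coreset analysis of CCEM.

**Coresets.** Logistic regression has no small coresets in general (Munteanu et al. 2018), but norm penalties restore them (Samadian et al. 2020; Tolochinsky, Jubran, and Feldman 2022; Alishahi and Phillips 2024). Alishahi et al. (2026) give nearly optimal dimension-free sampling bounds. These works fix one loss function, whereas a CCEM query chooses a loss for every annotator. For a single annotator, our upper bound is essentially the theory of relative approximations (Li, Long, and Srinivasan 2001; Har-Peled and Sharir 2011). What is new is how the annotators interact through the regularizer.

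We borrow several techniques. Points in convex position and the scaling of logistic loss to a ReLU appear in Munteanu et al. (2018) and Dexter, Drineas, and Khanna (2024). Blocks of Boolean cubes of logarithmic dimension are used by Li, Wang, and Woodruff (2021). Lemma 2 counts sign patterns in the manner of Warren (1968). A related volumetric argument appears for capacitated clustering (arXiv:2612.07399).

## Preliminaries

### End-to-end Learning from Crowds

**Notation.** A dataset $P$ consists of $M$ annotations $(x,r,y)$, with instance $x\in\mathbb R^d$, annotator $r\in\{1,\dots,R\}$, and label $y\in\{\pm1\}$. The *group* $g=(r,y)$ contains the $M_g$ annotations with that annotator and label. Sums over groups omit empty ones.

The classifier has score $z(x)=w^\top x+\theta$ and output $f(x)=(\sigma(z),\sigma(-z))$, where $\sigma$ is the sigmoid. A *layer* is a positive column-stochastic $2\times2$ matrix, with rows indexed by labels and columns by classes. A *regularizer* $\rho$ maps layers to $[0,\infty]$ and is finite somewhere. A *query* consists of $w$, $\theta$, and layers $A_r$ with $\rho(A_r)<\infty$. Its cost is

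$$c(x,r,y)=-\log[A_rf(x)]_y+\rho(A_r)+\lambda\|w\|_2,\qquad\lambda\ge0.\tag{1}$$

The intercept $\theta$ is free except in Theorem 2.

**Decomposing the Loss.** Write the entries of row $y$ of $A_r$ as $p_g$ and $p_ge^{-s_g}$, where $s_g\ge0$ is the row's *height*. Let $o_r=1$ if $\det A_r\ge0$, and $o_r=-1$ otherwise. Then $p_g$ lies in column $o_ry$. Define the ramp

$$h_s(t)=\min(t_+,s)=\int_0^s\mathbf 1[t>\tau]\,d\tau .$$

**Lemma 1.** *If $Z$ is a standard logistic random variable, then*

$$-\log[A_rf(x)]_y=\log(1/p_g)+\mathbb E\,h_{s_g}\big(-o_ry\,(z(x)+Z)\big).$$

*Proof.* With $t=-o_ry\,z(x)$, we have $[A_rf(x)]_y=p_g(1+e^{t-s_g})/(1+e^t)$. Also $\log(1+e^t)=\mathbb E(t+Z)_+$, since both sides vanish at $-\infty$ and have derivative $\sigma(t)$. Now use $h_s(t)=t_+-(t-s)_+$ and the symmetry of $Z$. □

### Coresets and the Profile of a Regularizer

For $Q\subseteq P$ with weights $u\ge0$, extended by zero, put $\nu(F)=\sum_P(u-1)F$. Let $\nu_g$ be the same sum restricted to group $g$.

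**Definition 1** ($\varepsilon$-coreset). *A function $F:P\to[0,\infty)$ is preserved if $|\nu(F)|\le\varepsilon\sum_PF$. The pair $(Q,u)$ is an $\varepsilon$-coreset if the cost of every query is preserved.*

The preserved functions form a closed convex cone. Let $m^*(\varepsilon)$ be the supremum of the smallest coreset size over datasets in $\mathbb R^d$ with at most $R$ annotators.

Call $\rho$ *symmetric* if it is unchanged by swapping rows and by swapping columns. Let $A(p,s)$ be the layer whose row $+1$ is $(p,pe^{-s})$. Its *price* is $\rho(A(p,s))+\log(1/p)$.

**Definition 2** (Profile). *For symmetric $\rho$ and $s\ge0$, let $\psi(s)$ be the infimum of the price of $A(p,s)$ over $0<p<1$. Put $\psi_0=\inf_s\psi(s)$ and*

$$\Phi(\varepsilon)=\frac1{\varepsilon^2}\sup_{s>0:\ \varepsilon\psi(s)\le s}\ \frac{s^2}{s+\psi(s)}\left(\frac R{\psi(s)}+\frac d{\max\{\psi_0,\ \psi(s)/R\}}\right),\tag{2}$$

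*where $1/0=\infty$ and an empty supremum is $0$. For $\kappa\ge1$, call $\rho$ $\kappa$-regular if $\min\{\psi(s/2),\psi(2s)\}\le\kappa\psi(s)$ for all $s>0$.*

Every monotone profile is 1-regular. Regularity excludes regularizers that freeze the layers at one height.

We use two standard facts.

- **(F1)** Any $n$ linear forms in $m$ variables have at most $\sum_{i\le m}2^i\binom ni$ sign patterns in $\{-,0,+\}^n$ (Edelsbrunner 1987).
- **(F2)** For any distribution on $\mathbb R^d$, a sample of size $O(d/\delta^2)$ estimates the masses of all halfspaces within $\delta$, with constant probability (Li, Long, and Srinivasan 2001).

## Lower Bound

### Volume Regularization Does Not Help

Call $\rho$ *tame* if, for some $\eta\in(0,1/2)$, it is bounded on the layers within entrywise distance $\eta$ of a permutation matrix. The zero regularizer is tame. So is the volume term at any weight, with or without a constraint $|\det A|\ge\xi$, where $\xi<1$.

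**Theorem 1** (Invariance). *Fix any dataset, $\varepsilon>0$, and $\lambda\ge0$. An $\varepsilon$-coreset for a tame regularizer is an $\varepsilon$-coreset for every regularizer. In particular, all tame regularizers have exactly the same coresets as $\rho=0$.*

*Proof.* Fix a score $z$, signs $o_r$, and numbers $s_g\ge0$. For $t>0$, give $A_r$ the entry $\eta e^{-ts_{(r,y)}}$ in row $y$ and column $-o_ry$, for both $y$. This determines a layer within $\eta$ of a permutation matrix, with heights $ts_g+O(1)$.

Use the score $tz$, divide the cost by $t$, and let $t\to\infty$. By tameness and Lemma 1, the function

$$F(x,r,y)=\lambda\|w\|_2+h_{s_{(r,y)}}\big(-o_ry\,z(x)\big)\tag{3}$$

is preserved. The indicator of a group $(r,y)$ has this form: take $w=0$, $\theta=-y$, $o_r=1$, $s_{(r,y)}=1$, and all other $s_g=0$.

Now take any query for any regularizer. By Lemma 1, its cost is an average of functions (3), with intercepts $\theta+Z$, plus a nonnegative combination of group indicators. It is therefore preserved. □

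Yang, Li, and Pedrycz fix $\theta=0$ and $\lambda=1$, take instances in the unit ball, and require each layer's eigenvalues to be at least $\xi$. These eigenvalues are $1$ and $\det A$, so the next theorem covers their setting whenever $\xi\le1/2$.

**Theorem 2** (No intercept). *Let $\theta=0$, $\lambda=1$, and $\|x\|_2\le1$ on $P$. Suppose $(Q,u)$ is an $\varepsilon$-coreset for $\rho(A)=-\log\det A^\top A$ over layers with $\det A\ge1/2$. Add one annotation from each group of zero weight, and rescale each group's weights to total $M_g$. The result is a $50\varepsilon$-coreset for $\rho=0$ over all layers.*

*Proof.* Let $E_g(w)=\sup_{s\ge0,\pm}|\nu_g(h_s(\pm w^\top x))|$. The derivation of (3) applies with $\theta=0$, $o_r=1$, and $\eta=1/4$, and here $F\le2\|w\|_2$. Subtracting the case where all $s_g=0$ gives

$$\Big|\sum_g\nu_g\big(h_{s_g}(-y\,w^\top x)\big)\Big|\le3\varepsilon M\|w\|_2 .$$

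Any group can be switched off by setting $s_g=0$. Treat positive and negative terms separately, and do the same for $-w$. This yields $\sum_gE_g(w)\le12\varepsilon M\|w\|_2$.

Next set $w=0$. The matrices with diagonals $(1,1)$, $(1,\frac12)$, and $(\frac12,1)$ are limits of allowed layers. Their costs on labels $(+1,-1)$ are $(\log2,\log2)$, $(\log\frac{16}3,\log16)$, and $(\log16,\log\frac{16}3)$. With $e_{r,y}=\nu_{(r,y)}(1)$, put

$$X_r=e_{r,+}\log\tfrac83+e_{r,-}\log8,\qquad Y_r=e_{r,+}\log8+e_{r,-}\log\tfrac83 .$$

Switching a set $J$ of annotators from the first matrix to the second shows $|\sum_JX_r|\le\varepsilon M\log32$. The third matrix gives the same bound for $Y_r$. Since $|X_r|+|Y_r|\ge(|e_{r,+}|+|e_{r,-}|)\log3$,

$$\sum_g|\nu_g(1)|\le\frac{4\log32}{\log3}\,\varepsilon M\le13\varepsilon M.\tag{4}$$

Use primes for the repaired weights. The repair changes the weights of group $g$ by $|\nu_g(1)|$ in $\ell_1$. Hence $\nu'_g(1)=0$ and $\sum_gE'_g(w)\le25\varepsilon M\|w\|_2$.

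For fixed $Z$, the ramp in Lemma 1 is a difference of two integrals $\int_0^a\mathbf 1[t>\tau]\,d\tau$, with $t=\pm w^\top x$. Such an integral equals $h_a(t)$ if $a\ge0$, and $a+h_{-a}(-t)$ otherwise. Thus every query satisfies

$$|\nu'(c)|\le2\sum_gE'_g(w)\le50\varepsilon M\|w\|_2\le50\varepsilon\sum_Pc.\qquad\square$$

**Remark 1.** If every annotator gives one label, (4) forces $|Q|\ge(1-13\varepsilon)M$. Theorem 5 of Yang, Li, and Pedrycz states a size that is polylogarithmic in $M$ and independent of $R$. It therefore cannot hold for all layers simultaneously, as their coreset definition requires.

### General Regularizers

**Theorem 3** (Lower bound). *There is an absolute constant $C$ with the following property. Let $\lambda=0$, let $\rho$ be symmetric and $\kappa$-regular, and suppose $\varepsilon\le1/(C\kappa)$ and $d\ge C\log(1/\varepsilon)$. Then*

$$m^*(\varepsilon)\ge\frac{\Phi(C\kappa\varepsilon)}{C\log^3(1/\varepsilon)}.$$

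All annotators share one classifier. We therefore need a point set on which every sparse weighting errs on an *average* halfspace. For $v\in\{0,1\}^D$ and $0\le j\le D$, let $H_{v,j}=\{x\in\{0,1\}^D:v^\top x\ge j\}$.

**Lemma 2.** *Let $D\ge14$, $n=2^D$, and $c_0=10^{-4}$. There is $B\subseteq\{0,1\}^D$ such that every real vector $u$ with at most $c_0n$ nonzero entries satisfies, for uniform $v$ and $j$,*

$$\mathbb E_{v,j}\Big|\sum_{x\in H_{v,j}}(\mathbf 1_B(x)-u_x)\Big|\ge\frac{\sqrt n}{128D}.$$

*Proof.* Write $G_u(v)=\sum_xu_x(-1)^{v^\top x}$. Norms and inner products are averages over $v$. Take independent uniform signs $\omega_x$ and put $F=G_\omega$.

Parseval's identity gives $\|F\|_1\le\sqrt n$. The moments $\mathbb EF(v)^2=n$ and $\mathbb EF(v)^4\le3n^2$ give $\mathbb E\|F\|_1\ge\sqrt{n/3}$ by Hölder's inequality. So $\|F\|_1\ge\sqrt n/2$ with probability at least $0.15$.

For a fixed function $S$ with $|S|\le1$, Parseval's identity and Hoeffding's inequality give $\Pr[\langle S,F\rangle>\sqrt n/4]\le e^{-n/32}$. Let $m=\lfloor c_0n\rfloor$. By (F1), the $m$-sparse vectors $u$ produce at most

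$$\binom nm(2en/m)^m\le e^{n/64}$$

functions $\operatorname{sign}G_u$. Since $e^{-n/64}<0.15$, we can fix $\omega$ with $\|F\|_1\ge\sqrt n/2$ and $\langle\operatorname{sign}G_u,F\rangle\le\sqrt n/4$ for all such $u$. Then

$$\|F\|_1\le\|G_u\|_1+\|F-G_u\|_1\le\langle\operatorname{sign}G_u,F\rangle+2\|F-G_u\|_1,$$

so $\|F-G_u\|_1\ge\sqrt n/8$.

Let $B=\{x:\omega_x=1\}$. We have $G_{\mathbf 1_B-u}=\frac12(F-G_{2u})+\frac n2\mathbf 1[v=0]$, whose $L_1$ norm is at least $\sqrt n/16-1/2\ge\sqrt n/32$. Finally,

$$(-1)^{v^\top x}=\mathbf 1_{H_{v,0}}(x)+2\sum_{j=1}^D(-1)^j\mathbf 1_{H_{v,j}}(x).$$

So this norm is at most $2(D+1)\le4D$ times the expectation in the lemma. □

*Proof of Theorem 3.* Fix $s>0$ with $C\kappa\varepsilon\psi(s)\le s$. Take $b$ slightly above $\psi(s)$ and $b_0\in(\psi_0,b]$. Put

$$k=\lceil s/b\rceil,\qquad\varepsilon'=\varepsilon(s+b)/s,$$

so that $(s+b)/2\le kb\le s+b$ and $\kappa\varepsilon'\le3/C$. Let $D$ be the largest integer such that $n=2^D$ satisfies

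$$2^{14}\kappa\varepsilon'D\sqrt n\le1.\tag{5}$$

For large $C$, we have $14\le D\le2\log_2(1/\varepsilon)$ and $n=\Omega\big((\kappa\varepsilon'D)^{-2}\big)$.

All labels will be $+1$. Instances come in *clusters* $a=1,2,\dots$, each made of $\ell$ copies of $B$, called *blocks*. The feature space has $\ell$ disjoint sets of $D+1$ coordinates and two further coordinates. A point $x$ of block $i$ in cluster $a$ has $(x,1)$ in the $i$-th set, $(a,a^2)$ in the two further coordinates, and zeros elsewhere.

A *cut* $H$ selects one cluster $a_0$ and a set $B\cap H_{v_i,j_i}$ in each of its blocks. The choice $v_i=0$, $j_i=1$ gives the empty set. The expression

$$v_i^\top x-j_i+\tfrac12-(D+1)(a-a_0)^2$$

is an affine function of the features. It is positive on $H$ and negative on all other instances. Multiply it by $-t$ and let $t\to\infty$. If annotator $r$ uses a layer $A(p_r,s_r)$ of finite price $\beta_r$, we see that every coreset preserves

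$$\beta_r+s_r\mathbf 1_H(x).\tag{6}$$

**Case (a): Annotators with Separate Instances.** Take $\ell=\lfloor(d-2)/(D+1)\rfloor=\Omega(d/D)$. Use $T=\min\{R,\lfloor b/b_0\rfloor\}$ annotators, each labeling $k$ clusters of their own.

Suppose $|Q|\le c_0Tk\ell n/2$. Then some cluster has at least $\ell/2$ blocks that each retain at most $c_0n$ annotations. Apply Lemma 2 in these blocks, and keep those whose errors have the more common sign. This gives a cut with $|\nu(\mathbf 1_H)|\ge\ell\sqrt n/(512D)$.

Give that cluster's annotator height $s$ at price at most $b$. Give the others layers of price at most $b_0$. The functions (6) for $H$ and for the empty cut differ by $s\mathbf 1_H$. Each has total at most

$$\ell n(kb+Tkb_0+s)\le3\ell n(s+b).$$

Hence $|\nu(\mathbf 1_H)|\le6\varepsilon'\ell n$. This gives $1\le3072\,\varepsilon'D\sqrt n$, contradicting (5). Therefore

$$m^*(\varepsilon)=\Omega(Tk\ell n)=\Omega\left(\frac1{\kappa^2\varepsilon^2D^3}\cdot\frac{s^2}{s+b}\cdot\frac d{\max\{b_0,b/R\}}\right).\tag{7}$$

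**Case (b): Annotators with Shared Instances.** Take $\ell=1$, and let all $R$ annotators label the same $k$ clusters.

Suppose $|Q|\le c_0Rkn/2$. In some cluster, at least $R/2$ annotators each retain at most $c_0n$ annotations. Summing Lemma 2 over them gives a single cut $H$ with $\sum_r|\nu_{(r,+1)}(\mathbf 1_H)|\ge R\sqrt n/(256D)$. So some set $J$ of annotators satisfies

$$\big|\nu(\mathbf 1[r\in J]\,\mathbf 1_H)\big|\ge R\sqrt n/(512D).$$

By regularity, there are layers of heights $s$ and $s'\in\{s/2,2s\}$, both of price at most $\kappa b$. Consider four functions (6): the cut is $H$ or empty, and either everyone uses the first layer or $J$ switches to the second. Their alternating sum is $(s'-s)\mathbf 1[r\in J]\mathbf 1_H$. Each has total at most $Rn(k\kappa b+2s)\le3\kappa Rn(s+b)$. Hence

$$\frac s2\cdot\frac{R\sqrt n}{512D}\le12\kappa\varepsilon Rn(s+b).$$

This gives $1\le12288\,\kappa\varepsilon'D\sqrt n$, again contradicting (5). Therefore

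$$m^*(\varepsilon)=\Omega(Rkn)=\Omega\left(\frac1{\kappa^2\varepsilon^2D^2}\cdot\frac{s^2}{s+b}\cdot\frac Rb\right).\tag{8}$$

Average (7) and (8), let $b\downarrow\psi(s)$ and $b_0\downarrow\psi_0$, and take the supremum over $s$. □

## Coresets with General Regularization

### Main Results

Uniform sampling within groups nearly attains the lower bound. It needs neither a norm penalty nor bounded instances.

**Algorithm 1: Sampling within groups.**

1. Set $\eta=\varepsilon/4$, $\Phi=\Phi(\eta)$, $\delta=\eta/(1+2\Phi)$, and $\pi_g=M_g/M$.
2. By (F2), choose a distribution $\mu_g$ on $O(d/\delta^2)$ annotations of each group that matches the group's halfspace frequencies within $\delta$.
3. Let $N$ be the total support size, $L=8\log(4N)$, and $m=1+6L\Phi$.
4. Independently draw $m_g=\lceil m\max\{\pi_g,1/R\}\rceil$ annotations from each $\mu_g$. Give each draw weight $M_g/m_g$.

**Theorem 4** (Upper bound). *Let $\rho$ be symmetric, $\lambda\ge0$, $0<\varepsilon<1$, and $\Phi=\Phi(\varepsilon/4)<\infty$. With probability at least $0.98$ over Step 4, Algorithm 1 returns an $\varepsilon$-coreset of size*

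$$O\Big(R+\Phi\log\frac{2Rd(1+\Phi)}\varepsilon\Big).$$

If $\Phi>0$, the first summand in (2) already gives $\Phi\ge R/2$, so the additive $R$ is absorbed. Thus Theorems 3 and 4 match up to logarithmic factors and an $O(\kappa)$ rescaling of $\varepsilon$.

To evaluate the formula, let $\Lambda(A)=\max_{y,k}\log(1/A_{yk})$. The Dirichlet penalty $\sum\log(1/A_{yk})$ is within a factor 4 of $\Lambda$. The squared-logarithm penalty $\sum\log^2A_{yk}$ is within a factor 4 of $\Lambda^2$.

**Corollary 1.** *Fix $\alpha>0$. Let $\lambda=0$, $0<\gamma\le1/4$, and $d\ge C\log(1/\varepsilon)$, with $\varepsilon$ below a constant depending on $\alpha$.*

*(i) For tame regularizers, and for $\gamma\Lambda^\alpha$ with $\alpha<1$, we have $m^*(\varepsilon)=\infty$.*

*(ii) For the regularizers in Table 1, and symmetric ones within a factor 4 of them,*

$$m^*(\varepsilon)=\tilde\Theta\Big(\frac{R+\Gamma d}{\gamma\varepsilon^2}\Big).$$

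*The notation hides constants and powers of $\log(Rd/(\gamma\varepsilon))$ that depend only on $\alpha$.*

| Regularizer | $\Gamma$ |
|---|---|
| $\gamma\Lambda$ | $R$ |
| $\gamma\Lambda^\alpha$, $1<\alpha<2$ | $\min\{R^{1/\alpha},\ R^{2/\alpha-1}/\gamma,\ \varepsilon(\gamma\varepsilon)^{-1/(\alpha-1)}\}$ |
| $\gamma\Lambda^\alpha$, $\alpha\ge2$ | $\min\{R^{1/\alpha},\ \gamma^{-1/(\alpha-1)}\}$ |
| Clipping: $0$ if all entries are at least $\gamma$, else $\infty$ | $1$ |

Table 1: How many times a coreset must pay for the dimension.

**Remark 2.** Suppose $\rho$ meets the hypotheses of Theorem 3 with $\kappa=O(1)$. Suppose also that it charges at most $\gamma\le1/4$ for the layer with both error rates equal to $\gamma$. Then $\psi(s)\le3\gamma$ at $s=\log\frac{1-\gamma}\gamma\ge1$, so $m^*(\varepsilon)=\tilde\Omega((R+d)/(\gamma\varepsilon^2))$. Clipping is therefore optimal among such regularizers, up to logarithmic factors.

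### Proofs of Main Results

Let $\hat\mu_g$ be the empirical distribution of the draws from $\mu_g$. Define

$$\Delta_g(w)=\sup_H\Big|\sqrt{\hat\mu_g(H)}-\sqrt{\mu_g(H)}\Big|,\qquad e_g(w)=\big(m_g\Delta_g(w)^2-L\big)_+,$$

where $H$ ranges over the sets $\{x:\pm w^\top x>\tau\}$. The next lemma shows that all groups share a single error budget of order $Ld$.

**Lemma 3.** *With probability at least $0.98$, $\sum_ge_g(w)\le Ld$ for every $w$.*

*Proof.* Fix $w$. The sets $H$ have at most $2N$ nontrivial traces on each support. Chernoff's bound and the Bernoulli inequality $\mathrm{KL}(q'\|q)\ge(\sqrt{q'}-\sqrt q)^2$ give $\Pr[m_g\Delta_g^2>t]\le4Ne^{-t}$.

Thus $\Pr[e_g>t]\le e^{-t}/N$ for $t\ge0$, and $\mathbb E\exp(e_g/2)\le1+1/N$. There are at most $N$ groups, sampled independently, so

$$\Pr\Big[\sum_ge_g>Ld\Big]\le e\,(4N)^{-4d}.$$

The values $e_g(w)$ depend only on the weak ordering that $w$ induces on the $N$ support points. By (F1), there are at most $\big(2\binom N2+1\big)^d\le N^{2d}$ such orderings. A union bound completes the proof. □

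*Proof of Theorem 4.* The size is at most $3m+2R$, which has the stated order. Assume the event of Lemma 3 and fix a query.

By Lemma 1, the mean cost under $\mu_g$ is $c_g=b_g+s_gq_g$, where

$$b_g=\log(1/p_g)+\rho(A_r)+\lambda\|w\|_2\ge\psi(s_g).$$

Here $q_g\in[0,1]$ is an average of masses $\mu_g(H)$, and the averaging distribution depends only on the query. Define $\hat c_g$ and $\hat q_g$ in the same way from $\hat\mu_g$. Put $\bar c=\sum_g\pi_gc_g$ and $V_g=s_g^2/(s_g+b_g)$.

Call $g$ *steep* if $s_g>\eta b_g$. Any other group satisfies $|\hat c_g-c_g|\le s_g\le\eta c_g$. For a steep group, $s_g$ is admissible in the supremum defining $\Phi(\eta)$, so

$$RV_g/b_g\le\eta^2\Phi,\qquad dV_g\min\{1/\psi_0,\ R/b_g\}\le\eta^2\Phi.\tag{9}$$

Jensen's inequality gives $|\hat q_g-q_g|\le2\Delta_g\sqrt{q_g}+\Delta_g^2$. Since $q_g/c_g\le1/(s_g+b_g)$, the AM–GM inequality gives

$$2s_g\Delta_g\sqrt{q_g}\le\eta c_g+V_g\Delta_g^2/\eta.$$

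Steepness also gives $s_g\le2V_g/\eta$. Summing over groups,

$$\sum_g\pi_g|\hat c_g-c_g|\le\eta\bar c+\frac3\eta\sum_{g\text{ steep}}\frac{\pi_gV_g}{m_g}\,(L+e_g).\tag{10}$$

We bound the coefficient in two ways. First, $m_g\ge m/R$ and (9) give

$$\pi_gV_g/m_g\le\pi_gb_g\,\eta^2\Phi/m.$$

Second, $\bar c\ge\max\{\psi_0,\pi_gb_g\}$ and (9) give

$$\frac{\pi_gV_g}{m_g}\le\frac{V_g\min\{1,R\pi_g\}}m\le\frac{\bar c\,V_g\min\{1/\psi_0,R/b_g\}}m\le\frac{\bar c\,\eta^2\Phi}{md}.$$

Use the first bound on the terms $L$ in (10), and the second, with Lemma 3, on the terms $e_g$. The right side of (10) is then at most $\eta\bar c+6\eta L\Phi\bar c/m\le2\eta\bar c$.

It remains to account for Step 2. If $s_g>b_g$, then (9) gives $s_g/(2b_g)\le V_g/b_g\le\Phi$. So every group has $s_g\le(1+2\Phi)b_g$, and Step 2 changes its mean cost by at most $\delta s_g\le\eta b_g$. The total relative error is at most $(1+\eta)(1+2\eta)-1\le\varepsilon$. □

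*Proof of Corollary 1.* For $\rho=0$, we have $\psi\equiv0$ and $\Phi=\infty$. Theorems 1 and 3 then settle all tame regularizers.

For $\rho=\gamma\Lambda^\alpha$, note that

$$\Lambda(A(p,s))=\max\Big\{\log\frac1{1-p},\ s+\log\frac1p\Big\}.$$

So $\psi$ is nondecreasing, and any profile within a constant factor of it is $O(1)$-regular. Taking $p=1-\gamma/2$ for the upper estimate gives

$$\gamma\max\{s,\log2\}^\alpha\le\psi(s)\le\gamma+\gamma\big(s+\log(2/\gamma)\big)^\alpha .$$

If two profiles satisfy $\psi\le t\psi'$ with $t\ge1$, then (2) gives $\Phi_\psi(\varepsilon/t)\ge\Phi_{\psi'}(\varepsilon)$. Up to a polylogarithmic rescaling of $\varepsilon$, we may therefore use $\psi(s)=\gamma\max\{1,s\}^\alpha$.

Both summands in (2) then increase up to $s=1$. For $s\ge1$, the expression under the supremum is, within a factor 2,

$$\frac1\gamma\min\Big\{s,\frac{s^{2-\alpha}}\gamma\Big\}\left(\frac R{s^\alpha}+d\min\Big\{1,\frac R{s^\alpha}\Big\}\right),\qquad s^{\alpha-1}\le\frac1{\gamma\varepsilon}.$$

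For $\alpha<1$ this is unbounded. For $\alpha\ge1$, the first summand is largest at $s=1$, and the second does not increase beyond $s=R^{1/\alpha}$. Thus $\Gamma$ is the maximum of $\min\{s,s^{2-\alpha}/\gamma\}$ over admissible $s\in[1,R^{1/\alpha}]$, which gives the first three rows. The rescaling of $\varepsilon$ changes the result only by polylogarithmic factors.

For clipping, $\psi(s)=\log\frac1{1-\gamma}$ when $s\le\log\frac{1-\gamma}\gamma$, and $\psi(s)=\infty$ otherwise. This profile is nondecreasing, and substituting it in (2) gives the last row. □

## Extending to Multiple Classes

**Proposition 1.** *Let $f(x)=\operatorname{softmax}(Wx+\theta)$ have $K\ge2$ classes, and let there be no norm penalty. If $\rho$ is bounded near every $K\times K$ permutation matrix, then its $\varepsilon$-coresets are exactly those of $\rho=0$, on every dataset.*

*Proof.* Fix a coreset for $\rho$, a group $(r,y)$, a class $k$, and scores $z=Wx+\theta$. Choose a permutation matrix whose $(y,k)$ entry is zero. Replace that entry by $\eta e^{-t}$ and the other zeros by a small $\eta>0$, and reduce the ones to restore the column sums. Give this layer to $r$, fix the other layers, and use the scores $t^2z$.

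As $t\to\infty$, the cost divided by $t$ tends to the indicator of the annotations in $(r,y)$ whose unique top score is $z_k$. So all such indicators are preserved. Taking $W=0$ shows that they include the group indicators.

For any layer, put $a_k=-\log A_{yk}\ge0$. Differentiating log-sum-exp along a segment gives

$$-\log[Af(x)]_y=\int_0^1\sum_ka_k\,\operatorname{softmax}(z(x)-\tau a)_k\,d\tau .$$

By the Gumbel-max identity, $\operatorname{softmax}(z)_k$ is the probability that $k$ uniquely maximizes $z+G$, where $G$ has independent standard Gumbel coordinates. Absorb $G-\tau a$ into the intercept. Every cost, for every regularizer, then lies in the cone of preserved functions. The same argument starting from $\rho=0$ gives the converse. □

## Conclusion

For binary linear classifiers with a free intercept, regularizers that stay bounded near permutation matrices, including the volume term, leave coresets unchanged. Without a norm penalty, and under the hypotheses of Theorem 3, formula (2) determines what other regularizers can achieve, and sampling within groups attains it. We have not closed the logarithmic gap, treated dimensions below $\log(1/\varepsilon)$, or extended the formula to $\lambda>0$ or to more than two classes.
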